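# The Size and Strength of Formulations for Contextual Reserve Price Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huchette, Lu, Esfandiari and Mirrokni gave a mixed-integer formulation for learning a linear reserve price. It is ideal for one impression, but its linear relaxation can overestimate the revenue of $n$ impressions by a factor of order $n$. We determine how much any other linear formulation can improve on this. We allow arbitrary auxiliary variables and data-dependent constraints, and we measure the gap in the worst case over nonnegative weights on the impressions. For a model with $d$ free parameters and every $1\le\rho\le\sqrt n$, the worst-case number of inequalities needed for gap $\rho$ is $(n/\rho^2)^d$, up to a factor $n^{O(1)}(d\log n)^{O(d)}$. In particular, when $d$ may grow, the best gap attainable in polynomial size is $\sqrt n$, up to polylogarithmic factors. For fixed $d$ and gap $n^{o(1)}$ we find the exact exponent: even semidefinite relaxations need size $n^{d-o(1)}$, which is the cost of listing all pieces of the revenue function. The same bound holds for the convex hull of a layer of $n$ ReLU neurons with $d$ inputs. The lower bounds are unconditional. The upper bounds concern the size of a formulation, not the time needed to construct it.

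## 1 Introduction

An ad exchange sees the context of an impression before it sees the bids, and it can use that context to choose the reserve price of a second-price auction. Huchette, Lu, Esfandiari and Mirrokni [15] study how to fit a linear rule for this purpose. Impression $i$ has features $w^i$ and top two bids $b_i^{(1)}\ge b_i^{(2)}\ge0$. Under the parameter vector $\beta$ it earns $r_i(\beta)=r(w^i\cdot\beta;b_i^{(1)},b_i^{(2)})$, where

$$
r(v;b^{(1)},b^{(2)})=\begin{cases}b^{(2)}&v\le b^{(2)},\\ v&b^{(2)}<v\le b^{(1)},\\ 0&v>b^{(1)}.\end{cases}\tag{1}
$$

Write $\mathbf r(\beta)=(r_1(\beta),\dots,r_n(\beta))$. Given weights $c\in\mathbb R^n_{\ge0}$, the seller solves

$$
\mathrm{OPT}(c)=\max_{\beta\in X}\ c\cdot\mathbf r(\beta).\tag{2}
$$

Uniform weights give the objective of [15]. Other weights express subsampling, repeated impressions, or the discounting of old data. The region $X$ is a box with $d$ sides of positive length, which we call the *free parameters*. Any remaining coordinates are held fixed, as in the gap example of [15].

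The mixed-integer program (MIP) of [15] has $O(n)$ constraints besides those of $X$, and none of them depends on $c$. For one impression it is *ideal*: its linear programming (LP) relaxation is the convex hull of its feasible points. For $n$ impressions the relaxation can be off by a factor of order $n$. This matters because the relaxation is the method proposed in [15] for large data sets, and because it supplies the bounds used in branch-and-bound.

Is this weakness a property of one formulation, or of the problem? The hardness theorem of [15] does not say. It is conditional, it concerns exact optimization, and it does not apply when $d$ is fixed. We answer the question by finding the trade-off between size and gap over all linear formulations.

### 1.1 Our Results

**Hardness (Section 2).** On some instances, every LP relaxation that has gap $\rho$ for all weights needs
$$
n^{-8}\left(\frac{n}{\rho^2(d\log n)^{O(1)}}\right)^d
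$$
inequalities (Theorem 1). The bound extends to the product of formulation size and number of leaves in branch-and-bound on binary variables. There it loses a factor $(h+1)^{2d}$ for trees of depth $h$ (Theorem 2). For fixed $d$ and gap $n^{o(1)}$, we prove the sharper bound $n^{d-o(1)}$, which also holds for semidefinite relaxations (Theorem 3).

**New formulations (Section 3).** Every instance has an LP relaxation with $O(n)$ inequalities and gap $2\sqrt n$. For $\rho\le\sqrt n$, it has one with gap $\rho$ and at most $\rho^2\,(O(nd^2\log n)/\rho^2)^d$ inequalities (Theorem 4). Thus $(n/\rho^2)^d$ is the correct trade-off, up to a factor $n^{O(1)}(d\log n)^{O(d)}$. These are existence statements, and we do not claim a construction in time polynomial in both $n$ and $d$.

**The cost of being ideal (Section 3.1).** For fixed $d$, the worst-case size of an exact relaxation is $n^d$, up to polylogarithmic factors. The same holds for the convex hull of the graph of a ReLU layer, and for the convex hull of the outputs of $n$ linear threshold functions. In each case, auxiliary variables and semidefinite constraints save at most a polylogarithmic factor over enumeration on the hardest instances.

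### 1.2 Related Work

**Reserve price optimization.** Mohri and Medina [22] introduced a nonconvex surrogate for (1), and showed that no nontrivial convex surrogate is consistent. That result concerns a loss applied to each impression separately, whereas our relaxations may couple all impressions. Conditional hardness results for linear pricing appear in [15, 17, 21]. Liu, Paes Leme and Schneider [21] also give an additive approximation scheme under norm constraints. The only earlier gap bound for (2) that we know of is the one in [15], for a single formulation.

**Mixed-integer programming for piecewise linear functions.** Anderson et al. [1] give ideal formulations for single neurons. The loss of strength when such formulations are combined is a recurring issue in this literature; see the survey [16]. Hertrich and Loho [14] use extension complexity to bound the size of certain networks. We instead bound the size of formulations of a given layer.

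**Extended formulations.** Unconditional lower bounds begin with Yannakakis [24] and Fiorini et al. [11]. They were extended to approximate LPs in [6, 18] and to semidefinite programs by Lee, Raghavendra and Steurer [20]; see [25] for recent exponential bounds. Our model, in which the constraints may depend on the instance but not on the weights, is the non-uniform model of Bazzi et al. [4]. Parameterized lower bounds appear in [12]. Kwan, Sauermann and Zhao [19] construct polytopes with at most $V$ vertices, dimension $V^{o(1)}$ and linear extension complexity $V^{1-o(1)}$. To our knowledge, none of these works determines the exponent for a problem in $d$ continuous variables as a function of $d$ and the gap. For example, the general lifting theorem of [20] leaves a factor of two in its exponent.

**Techniques.** Our upper bound combines four known tools: geometric cuttings [8, 9], John's ellipsoid in the axis-aligned form used in [13], polyhedral approximation of the ball [5], and Balas's union of polyhedra [2]. A linear-size LP with gap $O(\sqrt n)$ was known for independent set [4, 10]. Our lower bounds use random objectives and truncated likelihood ratios, as in [3, 7]. Lemma 3 uses Maurey's sampling argument in the manner of Rudelson and Vershynin [23]. Lemma 5 adapts the degree reduction step of [20].

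## 2 Hardness

Throughout, $n\ge3$, $1\le d\le n$, and
$$
\Lambda=\lceil 2d\ln n\rceil .
$$
The letter $C$ denotes an absolute constant that may change between statements. An *$(n,d)$-instance* has at most $n$ impressions and $d$ free parameters.

**Definition 1.** An *LP relaxation* of an instance is a system of linear equations and inequalities in variables $(y,\xi)$ such that, for every $\beta\in X$, some feasible point has $y=\mathbf r(\beta)$. We call such a point a *lift* of $\beta$. The *size* is the number of inequalities. In a *semidefinite relaxation*, the inequalities are replaced by one affine matrix inequality, and the size is the order of the matrix. Sizes are at least one by convention. A relaxation has *gap* $\rho$ if
$$
c\cdot y\le\rho\,\mathrm{OPT}(c)\qquad\text{for all feasible }(y,\xi)\text{ and all }c\ge0 .
$$

The auxiliary variables $\xi$ may include $\beta$, the indicator variables of [15], or anything else. The coefficients may depend on the data in any way. The definition therefore covers the relaxation of [15], strengthened by any fixed family of cuts or by lift-and-project. An ideal formulation of the whole sample has gap $1$.

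Some variation in the weights is needed for the question to make sense. For a single $c$, the one inequality $c\cdot y\le\mathrm{OPT}(c)$ would be exact. Our proofs use only weights in $\{0,1\}$ and bids $(b^{(1)},b^{(2)})=(1,0)$.

**Theorem 1.** *For all $n$, $d$ and $\rho\ge1$, there is an $(n,d)$-instance on which every LP relaxation with gap $\rho$ has size at least*
$$
n^{-8}\left(\frac{n}{C\rho^2\Lambda^9}\right)^d .
$$

A solver can also branch, and it may do so after seeing the weights. A *mixed-binary formulation* is an LP relaxation in which some auxiliary variables are declared binary, and every $\beta$ has a lift in which they take values in $\{0,1\}$. The bounds on these variables count toward the size. A branching tree fixes one binary variable at each internal node. It *certifies gap $\rho$ for $c$* if, at each leaf, every LP-feasible point that obeys the fixings has $c\cdot y\le\rho\,\mathrm{OPT}(c)$.

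**Theorem 2.** *For all $n$, $d$, $\rho\ge1$ and integers $h\ge0$, there is an $(n,d)$-instance with the following property. Suppose a mixed-binary formulation of size $m$ admits, for every $c\ge0$, a tree of depth at most $h$ with at most $T$ leaves that certifies gap $\rho$. Then*
$$
mT\ \ge\ n^{-8}\left(\frac{n}{C\rho^2(h+1)^2\Lambda^9}\right)^d .
$$

Theorem 1 is the case $h=0$, $T=1$. The proof takes a signed average of the lifts of the points of a grid. The average remains feasible, although its value far exceeds the optimum. Any one inequality can obstruct it only if its slack is concentrated on few grid points, so many inequalities are needed. To make this work up to $\rho\approx\sqrt n$, we group the impressions into random congruences modulo different primes.

The factor $n^{-8}$ makes Theorem 1 uninformative for very small $d$. A second construction removes it when the gap is small.

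**Theorem 3.** *For all $n$, $d$ and $\rho\ge1$, there is an explicit $(n,d)$-instance on which every semidefinite relaxation with gap $\rho$, and hence every such LP relaxation, has size at least*
$$
n^d\big/(\rho\Lambda)^{Cd^2}.
$$

All proofs are in the Appendix.

## 3 New formulations

We first treat all impressions together, using one ellipsoid.

**Proposition 1.** *Let $Y\subset\mathbb R^k_{\ge0}$ be nonempty and bounded. There is a polytope $P\supseteq Y$, which is the projection of a system with $O(k)$ inequalities, such that*
$$
\max_{y\in P}c\cdot y\le2\sqrt k\,\sup_{y\in Y}c\cdot y\qquad\text{for all }c\ge0 .
$$
*In particular, every $(n,d)$-instance has an LP relaxation of size $O(n)$ with gap $2\sqrt n$.*

To get a smaller gap $\rho$, we divide $X$ into simplices, on each of which all but about $\rho^2/4$ rewards are affine. On each simplex we model the affine rewards exactly and apply Proposition 1 to the others. We then take the convex hull of the union.

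**Theorem 4.** *For $1\le\rho\le\sqrt n$, every $(n,d)$-instance has an LP relaxation with gap $\rho$ and size at most*
$$
\rho^2\left(\frac{Cd\Lambda\,n}{\rho^2}\right)^d .
$$
*It also has one with gap $1$ and size at most $(Cn)^d$.*

### 3.1 The tightness of the formulations

Let $S(n,d,\rho)$ be the least $m$ such that every $(n,d)$-instance has an LP relaxation with gap $\rho$ and size at most $m$.

**Corollary 1.** *For $1\le\rho\le\sqrt n$,*
$$
n^{-8}\Lambda^{-Cd}\left(\frac n{\rho^2}\right)^d\ \le\ S(n,d,\rho)\ \le\ n\,\Lambda^{Cd}\left(\frac n{\rho^2}\right)^d .
$$
*Moreover, $S(n,d,2\sqrt n)=O(n)$ for every $d$, while for large $n$*
$$
S\big(n,\lceil\ln^2n\rceil,\sqrt n/\ln^{14}n\big)\ \ge\ n^{\ln n-8}.
$$

So the gap of order $n$ in [15] can be reduced to order $\sqrt n$ at the same size. Beyond that, no polynomial-size LP gains more than a polylogarithmic factor in the worst case. At the other end of the trade-off, we obtain the size of exact descriptions.

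**Corollary 2.** *Fix $d$. In each of the following cases, the worst-case minimum size is at most $O_d(n^d)$ and at least $n^d/(\ln n)^{O_d(1)}$, for linear and for semidefinite systems alike:*

1. *relaxations of an $(n,d)$-instance with gap $1$;*
2. *extended formulations of $\operatorname{conv}\{(x,\max\{0,Wx+b\}):x\in B\}$, where $B\subset\mathbb R^d$ is a box and $W$ has $n$ rows;*
3. *extended formulations of $\operatorname{conv}\{(\mathbf 1[W_ix+b_i\ge0])_{i\le n}:x\in B\}$.*

### 3.2 The feasible region

Our hard instances use $X=[0,\ell]^d\times\{1\}$. The main problem statement of [15] asks for a cube, which costs one more feature.

**Proposition 2.** *The lower bounds of Theorems 1–3 also hold for instances with at most $n$ impressions whose feasible region is a cube $[1,\ell]^{d+1}$.*

In particular, the trade-off in Corollary 1 holds for cubes, with $n^{-9}$ in place of $n^{-8}$.

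## 4 Conclusion and Future Directions

When one formulation must serve all weights, gap $\rho$ costs about $(n/\rho^2)^d$ inequalities in the worst case. The loss of strength that [15] observed on combining ideal formulations is therefore partly avoidable, from $n$ down to about $\sqrt n$. The rest is inherent at polynomial size.

Two questions remain open. Theorem 3 gives the exact exponent only for subpolynomial gaps, so semidefinite constraints might improve the trade-off when $\rho$ is a power of $n$. Theorem 2 weakens with the depth of the tree, and we do not know whether this dependence is necessary.

## References

[1] R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. *Math. Program.*, 2020.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 1998.

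[3] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*, 2016.

[4] A. Bazzi, S. Fiorini, S. Pokutta, O. Svensson. No small linear program approximates vertex cover within a factor $2-\varepsilon$. *FOCS*, 2015.

[5] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.

[6] G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). *FOCS*, 2012.

[7] J. Brown-Cohen, P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. *SODA*, 2020.

[8] B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.

[9] K. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 1987.

[10] U. Feige, S. Jozeph. Demand queries with preprocessing. *ICALP*, 2014.

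[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.

[12] J. Gajarský, P. Hliněný, H. R. Tiwary. Parameterized extension complexity of independent set and related problems. *Discrete Appl. Math.*, 2018.

[13] M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[14] C. Hertrich, G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[15] J. Huchette, H. Lu, H. Esfandiari, V. Mirrokni. Contextual reserve price optimization in auctions via mixed-integer programming. *NeurIPS*, 2020. arXiv:2002.08841.

[16] J. Huchette, G. Muñoz, T. Serra, C. Tsay. When deep learning meets polyhedral theory: a survey. arXiv:2305.00241.

[17] J. S. Huh, K. Kandasamy. Strategy-robust online learning in contextual pricing. arXiv:2511.19842.

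[18] P. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.

[19] M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836.

[20] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[21] A. Liu, R. Paes Leme, J. Schneider. Myersonian regression. *NeurIPS*, 2020.

[22] M. Mohri, A. Muñoz Medina. Learning theory and algorithms for revenue optimization in second-price auctions with reserve. *ICML*, 2014.

[23] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

[24] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

[25] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

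## A Deferred Proofs

### A.1 Common ingredients of the lower bounds

We use repeatedly that $\Lambda\ge3$ and $n^d\le e^{\Lambda/2}$. Put $\tau=10\Lambda$. If $Z$ is a sum of independent $[0,1]$-valued random variables, then $\mathbb Ee^Z\le e^{2\mathbb EZ}$, and so
$$
\Pr[Z\ge2\,\mathbb EZ+t]\le e^{-t}.\tag{3}
$$

Both constructions have integer parameters $\ell$ and $Q$. Let $X=[0,\ell]^d\times\{1\}$, write $\beta=(x,1)$, and let $G=\{1,\dots,\ell\}^d$. For $a\in\mathbb Z^d$ and $k\in\mathbb Z$, the *spike* $(a,k)$ is the impression with features $(2a,1-2k)$ and bids $(1,0)$. Its reserve price is $2(a\cdot x-k)+1$. By (1), its reward $\sigma$ satisfies
$$
0\le\sigma\le1,\qquad \sigma(x)=1\ \text{ if }a\cdot x=k,\qquad\sigma(x)=0\ \text{ if }|a\cdot x-k|\ge\tfrac12 .\tag{4}
$$
The lower bounds use nothing else about the reward.

The spikes will be divided into $N$ groups. Group $i$ has total reward $g_i(x)\in[0,1]$, and all its spikes receive weight $u_i$. The weights $u_i\in\{0,1\}$ are independent, with mean $p=1/Q$. Write
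$$
R_u(x)=\sum_{i=1}^Nu_ig_i(x),\qquad\mathrm{OPT}(u)=\sup_{x\in[0,\ell]^d}R_u(x).
$$
Call the groups *sparse* if there are at most $n^d$ index sets, each of size at most $5Q$, such that for every $x\in[0,\ell]^d$ one of them contains $\{i:g_i(x)>0\}$.

**Lemma 1.** *If the groups are sparse, then $\Pr[\mathrm{OPT}(u)>\tau]\le n^{-12}$.*

*Proof.* The sum of the $u_i$ over one index set has mean at most $5$. By (3) and a union bound, the probability that any of these sums exceeds $\tau$ is at most $e^{\Lambda/2}e^{10-10\Lambda}\le e^{-6\Lambda}\le n^{-12}$. ∎

### A.2 Proof of Theorems 1 and 2

Set
$$
K=(h+1)\Lambda,\quad D=K+4000\Lambda^3,\quad Q=\lceil20\rho\tau D\rceil,\quad N=Q^2,\quad\ell=\Big\lfloor\frac n{dQ^2}\Big\rfloor .
$$
Then $dQ^2=O(\rho^2(h+1)^2\Lambda^9)$. If $\ell<2$ or $\ell^d<n^4$, the claimed bound is less than $1$ for a suitable $C$. We therefore assume $\ell\ge2$ and $\ell^d\ge n^4$. In particular $2Q^2\le n$. Since $\ell\ge n/(2dQ^2)$, it suffices to prove that $(m+1)T\ge\ell^d/n^8$.

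**The instance.** Let $\mathcal P$ be the set of primes in $(Q,2Q]$. A standard Chebyshev-type estimate gives $Q/(3\ln2Q)\le|\mathcal P|\le Q$. A *congruence* is a triple $H=(q,a,k)$ with $q\in\mathcal P$, $a\in\{0,\dots,q-1\}^d$ and $k\in\{0,\dots,q-1\}$. There are at most $Q(2Q)^{d+1}\le n^{d+1}\le e^\Lambda$ congruences. A *random* congruence has $q$ uniform in $\mathcal P$, and then $a$ and $k$ uniform.

The group of $H$ consists of the $d\ell$ spikes $(a,k+qj)$ with $0\le j<d\ell$. At most one of them is positive at any point. For $x\in G$ we have $0\le a\cdot x<dq\ell$, so the reward of the group at $x$ is $\mathbf 1[a\cdot x\equiv k\bmod q]$. The instance consists of the groups of $N$ congruences $H_i=(q_i,a_i,k_i)$, chosen in Lemma 3. It has $Nd\ell\le n$ impressions.

For a probability measure $\mu$ on $G$, define
$$
\mu(H)=\mu\{x:a\cdot x\equiv k\bmod q\},\qquad\Delta_\mu(H)=\Big|\sqrt{\mu(H)}-\sqrt{1/q}\Big|\in[0,1].
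$$
Call $\mu$ *spread* if $\mu(x)\le n^{-4}$ for all $x$.

**Lemma 2.** *If $\mu$ is spread and $H$ is random, then $N\,\mathbb E\,\Delta_\mu(H)^2\le\Lambda^3$.*

*Proof.* Fix $q$. Call a residue class in $(\mathbb Z/q)^d$ *heavy* if its mass exceeds $Q^{-2}$, and *light* otherwise. Let $\varepsilon_q$ be the total mass of the heavy classes. Split $\mu(H)=A+B$ into the contributions of the light and the heavy classes. Over the choice of $(a,k)$, their means are $\bar A=(1-\varepsilon_q)/q$ and $\bar B=\varepsilon_q/q$.

Distinct classes satisfy the congruence pairwise independently, so $\operatorname{Var}A\le Q^{-2}\bar A$. The reverse triangle inequality in $\mathbb R^2$ gives
$$
\Delta_\mu(H)^2\le\big(\sqrt A-\sqrt{\bar A}\big)^2+\big(\sqrt B-\sqrt{\bar B}\big)^2\le\frac{(A-\bar A)^2}{\bar A}+B+\bar B ,
$$
where the fraction is read as $0$ if $\bar A=0$. The conditional expectation is therefore at most $Q^{-2}+2\varepsilon_q/Q$. Averaging over $q$,
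$$
N\,\mathbb E\,\Delta_\mu(H)^2\le1+6\ln(2Q)\sum_{q\in\mathcal P}\varepsilon_q .
$$

The last sum is the expected number of primes for which the class of $x\sim\mu$ is heavy. Let $j\ge1$ be least with $Q^j\ge\ell$, so that $Q^j\le Q\ell\le n$. By the Chinese remainder theorem, a point of $G$ is determined by its classes modulo any $j$ primes of $\mathcal P$. Each prime has at most $Q^2$ heavy classes. Hence at most $Q^j\cdot Q^{2j}\le n^3$ points are heavy for $j$ or more primes, and their total mass is at most $1/n$. It follows that $\sum_q\varepsilon_q\le j-1+Q/n\le j$.

Both $j$ and $\ln2Q$ are at most $\ln n\le\Lambda/2$. The bound is thus at most $1+\frac32\Lambda^2\le\Lambda^3$. ∎

**Lemma 3.** *There are congruences $H_1,\dots,H_N$ whose groups are sparse and such that*
$$
\sum_{i=1}^N\Delta_\mu(H_i)^2\le200\Lambda^3\qquad\text{for every spread }\mu .\tag{5}
$$

*Proof.* Draw the $H_i$ independently at random. We show that each property fails with probability at most $1/3$.

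*Sparsity.* Consider the points $x'\in[0,\ell]^d$ whose coordinates are multiples of $1/(8dQ)$. There are $(8dQ\ell+1)^d\le n^d$ of them. Rounding $x$ to such a point changes each $a_i\cdot x$ by at most $1/4$. So $g_i(x)>0$ implies that $i$ belongs to
$$
\{i:\ |a_i\cdot x'-k|<3/4\text{ for some integer }k\equiv k_i\bmod q_i\}.
$$
At most two integers lie within $3/4$ of a given number, and $k_i$ is uniform. This set therefore has expected size at most $2N/Q=2Q$. By (3), all these sets have size at most $4Q+\Lambda\le5Q$, except with probability $n^de^{-\Lambda}\le1/3$.

*The bound (5).* For $\alpha=2^{-j}$ with $j\ge1$, let $\mathcal M_\alpha$ be the set of empirical measures of $t=2\Lambda/\alpha^2$ points of $G$. Then $|\mathcal M_\alpha|\le e^{\Lambda^2/\alpha^2}$.

Given any $\mu$, let $\mu'$ be the empirical measure of $t$ independent samples from it. Relative entropy dominates squared Hellinger distance, so the Chernoff bound gives
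$$
\Pr\Big[\big|\sqrt{\mu'(H)}-\sqrt{\mu(H)}\big|>\alpha\Big]\le2e^{-t\alpha^2}=2e^{-2\Lambda}
$$
for each $H$. There are at most $e^\Lambda$ congruences. Hence some $\mu'\in\mathcal M_\alpha$ has $|\Delta_\mu(H)-\Delta_{\mu'}(H)|\le\alpha$ for all $H$.

Write $Z_\mu(\theta)=\#\{i:\Delta_\mu(H_i)\ge\theta\}$ and $\pi_\mu(\theta)=\Pr_H[\Delta_\mu(H)\ge\theta]$. By (3), except with probability $\sum_{j\ge1}e^{-\Lambda^24^j}<1/3$,
$$
Z_{\mu'}(2\alpha)\le2N\pi_{\mu'}(2\alpha)+2\Lambda^2/\alpha^2\qquad\text{for all }\alpha\text{ and all }\mu'\in\mathcal M_\alpha .
$$
On this event, every $\mu$ satisfies $Z_\mu(3\alpha)\le2N\pi_\mu(\alpha)+2\Lambda^2/\alpha^2$.

Let $J=\lceil\log_2Q\rceil\le\Lambda$. Every $\delta\in[0,1]$ satisfies
$$
\delta^2\le9\cdot4^{-J}+36\sum_{j=1}^J4^{-j}\,\mathbf 1[\delta\ge3\cdot2^{-j}],\qquad\sum_{j\ge1}4^{-j}\,\mathbf 1[\delta\ge2^{-j}]\le\tfrac43\delta^2 .
$$
Summing the first inequality over $i$, and then using the second, gives
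$$
\sum_i\Delta_\mu(H_i)^2\le9+96N\,\mathbb E\,\Delta_\mu(H)^2+72J\Lambda^2 .
$$
For spread $\mu$, Lemma 2 bounds this by $200\Lambda^3$. ∎

Fix these congruences. From now on, only $u$ is random.

**Lemma 4.** *Let $\mathcal F$ be a family of at most $e^K$ nonnegative functions on $G$. Suppose that whenever $\mathrm{OPT}(u)\le\tau$, the function $\rho\tau-R_u$ on $G$ is a nonnegative combination of at most $M$ members of $\mathcal F$. Then $M\ge\ell^d/n^8$.*

*Proof.* For $x\in G$, put
$$
\psi_u(x)=\sum_{i=1}^N(u_i-p)\big(q_ig_i(x)-1\big),
$$
so that $|\psi_u|\le2Q^3\le n^2$. We bound the expectation of
$$
W(u)=\ell^{-d}\sum_{x\in G}\big(\rho\tau-R_u(x)\big)\big(D+\psi_u(x)\big)
$$
from above and from below.

*Step 1: the expectation is negative.* Let $\nu$ be the uniform measure on $G$. By independence of the $u_i$, and since $R_u\ge0$,
$$
\mathbb EW\le\rho\tau D-p(1-p)\sum_i(q_i-1)\,\nu(H_i).
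$$
The measure $\nu$ is spread. By (5) and the triangle inequality,
$$
\Big(\sum_i\nu(H_i)\Big)^{1/2}\ge\sqrt{Q/2}-\sqrt{200\Lambda^3}\ge\sqrt Q/2 .
$$
As $q_i-1\ge Q$, we obtain
$$
\mathbb EW\le\rho\tau D-Q/5\le-3\rho\tau D.\tag{6}
$$

*Step 2: a lower tail bound for spread measures.* Let $\mu$ be spread, and put $\gamma_i=q_i\mu(H_i)-1\ge-1$. Then $\sum_x\mu(x)\psi_u(x)=\sum_i(u_i-p)\gamma_i$. For $\gamma\ge-1$,
$$
e^{-\gamma}-1+\gamma\le9\big(\sqrt{1+\gamma}-1\big)^2 .
$$
To see this, bound the left side by $\gamma^2$ when $\gamma\le3$, and by $\gamma$ when $\gamma\ge3$. Now $(\sqrt{1+\gamma_i}-1)^2=q_i\Delta_\mu(H_i)^2$ and $pq_i\le2$, so (5) gives
$$
\mathbb E\exp\Big(-\sum_i(u_i-p)\gamma_i\Big)\le\exp\Big(p\sum_i(e^{-\gamma_i}-1+\gamma_i)\Big)\le e^{3600\Lambda^3}.
$$
By Markov's inequality,
$$
\Pr\Big[\sum_x\mu(x)\psi_u(x)<-D\Big]\le e^{-K-400\Lambda^3}.\tag{7}
$$

*Step 3: splitting the functions.* Discard the zero function from $\mathcal F$, and scale each $f\in\mathcal F$ to have sum $1$. Write $f=f^-+f^+$, where $f^-=f\cdot\mathbf 1[f\le n^{-6}]$. Then $f^+$ is supported on at most $n^6$ points. Consider the inequality
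$$
D+\sum_xf^-(x)\psi_u(x)\ge0 .\tag{8}
$$
If $f^-$ has sum less than $n^{-2}$, then (8) always holds, because $|\psi_u|\le n^2$. Otherwise $f^-$ is a spread measure multiplied by a factor of at most $1$, and (7) applies.

Let $\mathcal E$ be the event that $\mathrm{OPT}(u)\le\tau$ and that (8) holds for all $f\in\mathcal F$. By Lemma 1 and a union bound, $\mathcal E$ fails with probability at most $2n^{-12}$.

*Step 4: conclusion.* On $\mathcal E$, write $\rho\tau-R_u=\sum_f\lambda_ff$ with $\lambda\ge0$ and at most $M$ nonzero terms. The function $s=\sum_f\lambda_ff^+$ takes values in $[0,\rho\tau]$ and is supported on at most $Mn^6$ points. By (8),
$$
\ell^dW(u)=\sum_f\lambda_f\Big(D+\sum_xf^-(x)\psi_u(x)\Big)+\sum_xs(x)\psi_u(x)\ge-\rho\tau Mn^8 .
$$
Off $\mathcal E$ we have $|W|\le2n^3$, since $\rho\tau$, $D$ and $N$ are at most $n$. Therefore $\mathbb EW\ge-\rho\tau Mn^8/\ell^d-1$. Comparing with (6) gives $Mn^8/\ell^d\ge1$. ∎

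*Proof of Theorem 2.* We may assume $m\le n^d$, since otherwise the bound holds. For each $x\in G$, fix a lift whose binary variables are integral. Let $s_1(x),\dots,s_m(x)\ge0$ be the slacks of the inequalities at this lift, and put $s_0=1$.

For a set $L$ of at most $h$ fixings, let $\mathbf 1_L(x)$ indicate that the lift of $x$ obeys $L$. Let $\mathcal F$ consist of all the functions $\mathbf 1_Ls_j$. There are at most $m$ binary variables, so
$$
|\mathcal F|\le(m+1)(2m+1)^h\le(3n^d)^{h+1}\le e^K .
$$

Suppose $\mathrm{OPT}(u)\le\tau$, and take a certifying tree for these weights. Each lift obeys the fixings of exactly one leaf. If some lift obeys the fixings $L$ of a leaf, then the LP at that leaf is feasible and has value at most $\rho\tau$. By Farkas' lemma, there are $\lambda_{L,j}\ge0$ with $\rho\tau-R_u(x)=\sum_{j=0}^m\lambda_{L,j}s_j(x)$ whenever $\mathbf 1_L(x)=1$.

Summing over the leaves expresses $\rho\tau-R_u$ as a nonnegative combination of at most $(m+1)T$ members of $\mathcal F$. Lemma 4 gives $(m+1)T\ge\ell^d/n^8$. This proves Theorem 2, and with it Theorem 1. ∎

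### A.3 Proof of Theorem 3

In this subsection, set
$$
Q=\lceil5\rho\tau\rceil,\quad\Phi=3Q^{4d},\quad j=30\Phi\Lambda,\quad\kappa=2dj,\quad\ell=\Big\lfloor\frac n{dQ^d}\Big\rfloor .
$$
If $\Phi>n$, the claimed bound is less than $1$ for a suitable $C$. So assume $\Phi\le n$, which gives $\ell\ge n/(2dQ^d)$. We show that a semidefinite relaxation of size $m$ and gap $\rho$ cannot satisfy
$$
m+1\le\frac{\ell^d}{288\,\Phi^2\kappa^d}.\tag{9}
$$
The right side is $n^d/(\rho\Lambda)^{O(d^2)}$, so this proves the theorem. Assume (9) for a contradiction.

**The instance.** For $t=1,\dots,Q$, let $a_t=(1,t,\dots,t^{d-1})$. Take all spikes $(a_t,k)$ with $1\le k\le dQ^{d-1}\ell$, each as its own group. There are $dQ^d\ell\le n$ of them.

Each $x\in G$ has reward $1$ on a set $I(x)$ of exactly $Q$ spikes, and reward $0$ on all others. Any $d$ distinct spikes lie in $I(x)$ for at most one $x$. Indeed, they must then have distinct directions, and these form an invertible Vandermonde matrix.

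The groups are sparse. Rounding the coordinates of a point to multiples of $1/(4dQ^{d-1})$ leaves at most $n^d$ possibilities and changes each $a_t\cdot x$ by at most $1/4$. For each rounded point, at most two spikes per direction can have been positive.

**Signed densities.** For $x\in G$, define
$$
\phi_x(u)=\sum_{S\subseteq I(x),\ |S|\le2d}\ \prod_{i\in S}(Qu_i-1).
$$
Then $|\phi_x|\le\sum_{s\le2d}Q^{2s}/s!\le\Phi$. Without the restriction on $|S|$, the sum would be $\prod_{i\in I(x)}Qu_i$. This is the density of conditioning on $u_i=1$ for all $i\in I(x)$. The omitted terms are orthogonal to every polynomial $P$ of degree at most $2d$ in the variables $(u_i)_{i\in I(x)}$. For such $P$,
$$
\mathbb E[\phi_xP]=\mathbb E\big[P\ \big|\ u_i=1\text{ for all }i\in I(x)\big].\tag{10}
$$

**Normalization.** Append a diagonal entry equal to $1$ to the matrix of the relaxation. Fix a lift of each $x\in G$, and let $A_x\succeq0$ be the value of the enlarged matrix at that lift. Let $A=\sum_xA_x$. The range of $A$ contains the range of every $A_x$, and has dimension $m'\le m+1$. On this range, put $B_x=A^{-1/2}A_xA^{-1/2}$, so that $\sum_xB_x=I$.

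By Markov's inequality, the set $G'=\{x\in G:\operatorname{Tr}B_x\le2m'/\ell^d\}$ contains at least half of $G$. Define
$$
F(u)=\sum_{x\in G'}\phi_x(u)B_x .
$$
Its entries have degree at most $2d$, and $-\Phi I\preceq F(u)\preceq\Phi I$.

**Lemma 5.** *If $f(u)$ is a vector-valued polynomial of degree at most $\kappa$, then $\mathbb E[f^\top Ff]\ge-\frac14\mathbb E\|f\|^2$.*

*Proof.* Scale so that $\mathbb E\|f\|^2=1$. Expand $f=\sum_{|S|\le\kappa}\hat f(S)\chi_S$, where the $\chi_S$ are the products $\prod_{i\in S}(u_i-p)$, normalized to be orthonormal. Let $f_x$ be the sum of the terms with $|S\cap I(x)|\ge d$. Since $d$ spikes determine $x$, each $S$ occurs in $f_x$ for at most $\kappa^d$ points $x$. By Parseval's identity and (9),
$$
\eta:=\sum_{x\in G'}\mathbb E[f_x^\top B_xf_x]\le\frac{2m'\kappa^d}{\ell^d}\le\frac1{144\Phi^2}.
$$
Now write
$$
f^\top B_xf=(f-f_x)^\top B_x(f-f_x)+2f^\top B_xf_x-f_x^\top B_xf_x .
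$$
The first term is nonnegative and has degree at most $2d-2$ in the variables of $I(x)$. By (10), its expectation against $\phi_x$ is nonnegative. For the other two terms, use $|\phi_x|\le\Phi$, Cauchy–Schwarz, and $\sum_x\mathbb E[f^\top B_xf]=1$. This gives $\mathbb E[f^\top Ff]\ge-\Phi(2\sqrt\eta+\eta)\ge-\frac14$. ∎

**Lemma 6.** *We have $F(u)\succeq-\frac12I$, except with probability at most $n^{-12}$.*

*Proof.* The columns of $(I-F/\Phi)^j$ have degree at most $\kappa$. Applying Lemma 5 to each of them and summing gives
$$
\mathbb E\operatorname{Tr}\Big[\big(F+\tfrac14I\big)(I-F/\Phi)^{2j}\Big]\ge0 .
$$
On $[-\Phi,\Phi]$, the function $(\lambda+\frac14)(1-\lambda/\Phi)^{2j}$ is at most $2\Phi(1+\frac1{4\Phi})^{2j}$. For $\lambda<-\frac12$, it is at most $-\frac14(1+\frac1{2\Phi})^{2j}$. The probability of an eigenvalue below $-\frac12$ is therefore at most
$$
8m'\Phi\Big(1+\frac1{4\Phi+1}\Big)^{-2j}\le8m'\Phi\,e^{-j/(3\Phi)}\le8n^{d+1}e^{-10\Lambda}\le n^{-12}.\qquad∎
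$$

*Proof of Theorem 3.* Put $\omega_x=1+\phi_x(u)\mathbf 1[x\in G']$ and
$$
W(u)=\ell^{-d}\sum_{x\in G}\omega_x\big(\rho\tau-R_u(x)\big).
$$

Suppose $F(u)\succeq-\frac12I$ and $\mathrm{OPT}(u)\le\tau$. Then $\sum_x\omega_xA_x\succeq\frac12A$, and the appended diagonal entry shows that $\sum_x\omega_x>0$. The affine combination of the lifts with coefficients proportional to $\omega_x$ thus satisfies the equations and the matrix inequality. Its objective value is at most $\rho\tau$, which means that $W(u)\ge0$.

For every $u$ we have $|W(u)|\le(1+\Phi)Q\le2n^2$. Lemmas 1 and 6 therefore give $\mathbb EW\ge-4n^{-10}>-1$.

On the other hand, (10) gives $\mathbb E[\phi_x\,(\rho\tau-R_u(x))]=\rho\tau-Q\le-4\rho\tau$. Since $|G'|\ge|G|/2$,
$$
\mathbb EW\le\rho\tau-2\rho\tau<-1 .
$$
This contradiction refutes (9). ∎

### A.4 Proof of Proposition 1

Coordinates that vanish on all of $Y$ can be set to zero by equations, so assume there are none. The set
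$$
\mathcal C=\{c\ge0:\ c\cdot y\le1\text{ for all }y\in Y\}
$$
is then compact and contains a strictly positive vector. Let $\theta$ maximize $\sum_i\ln\theta_i$ over the convex hull of $\{(c_1^2,\dots,c_k^2):c\in\mathcal C\}$. First-order optimality gives $\sum_ic_i^2/\theta_i\le k$ for all $c\in\mathcal C$.

For $y\in Y$ and $c\in\mathcal C$, nonnegativity gives $\sum_ic_i^2y_i^2\le(c\cdot y)^2\le1$. Hence $Y$ lies in the ellipsoid $E=\{y:\sum_i\theta_iy_i^2\le1\}$. By Cauchy–Schwarz, $c\cdot y\le\sqrt k$ for all $y\in E$ and $c\in\mathcal C$.

Ben-Tal and Nemirovski [5] show that some polytope between the Euclidean unit ball of $\mathbb R^k$ and twice that ball is the projection of a system with $O(k)$ inequalities. Rescaling the coordinates gives such a polytope $P$ with $E\subseteq P\subseteq2E$. The claim follows by homogeneity in $c$. ∎

### A.5 Proof of Theorem 4

Work in the affine hull of $X$, identified with $\mathbb R^d$. Each impression whose price is nonconstant on $X$ defines two hyperplanes, $w^i\cdot\beta=b_i^{(1)}$ and $w^i\cdot\beta=b_i^{(2)}$. We count these at most $2n$ hyperplanes with multiplicity. A hyperplane *crosses* a relatively open simplex if it meets the simplex without containing it. We include a proof of the following standard cutting lemma [8, 9] in order to track the dependence on $d$.

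**Lemma 7.** *For every integer $0\le k\le n$, the box $X$ can be partitioned into at most $(Cd\Lambda n/(k+1))^d$ relatively open simplices, each crossed by at most $k$ of the hyperplanes. For $k=0$, $(Cn)^d$ simplices suffice.*

*Proof.* A hyperplane crosses a simplex exactly when it has vertices of the simplex strictly on both sides. The set of crossing hyperplanes is thus determined by the sign vectors of at most $d+1$ points. There are at most $(4n+1)^d$ sign vectors, and hence $e^{O(d\Lambda)}$ crossing sets. By a union bound, some sample of $s=O(d\Lambda n/(k+1))$ hyperplanes meets every crossing set of size greater than $k$. For $k=0$, we may instead take all the hyperplanes, so that $s\le2n$.

The sample cuts $X$ into a polyhedral complex. Take the relatively open simplices of its barycentric subdivision. None of them is crossed by a sampled hyperplane, so each is crossed by at most $k$ hyperplanes.

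A maximal simplex corresponds to a flag of faces $F_0\subset\dots\subset F_d$. The affine hulls of these faces are determined by an ordered choice of $d$ hyperplanes from the sample and the $2d$ facets of $X$. Given the affine hulls and $F_{i-1}$, there are at most two choices for $F_i$. So there are at most $(2s+4d)^d$ maximal simplices, each with fewer than $2^{d+1}$ faces. ∎

*Proof of Theorem 4.* Apply Lemma 7 with $k=\lfloor(\rho-1)^2/4\rfloor$, and note that $k+1\ge\rho^2/9$. Fix a simplex $\Sigma$ of the partition. Call an impression *active* if one of its hyperplanes crosses $\Sigma$. At most $k$ impressions are active. For every other impression $i$, a single case of (1) applies throughout $\Sigma$, so $r_i$ agrees on $\Sigma$ with an affine function $L_{\Sigma,i}$.

Let $P_\Sigma$ be the set of vectors $y$ that satisfy two conditions:

- There is $\beta$ in the closure of $\Sigma$ with $y_i=L_{\Sigma,i}(\beta)$ for all inactive $i$.
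- The active coordinates of $y$ lie in the polytope of Proposition 1 for the set $\{(r_i(\beta))_{i\text{ active}}:\beta\in\Sigma\}$.

Then $P_\Sigma$ is a polytope containing $\mathbf r(\Sigma)$, and it is the projection of a system with $O(d+k)$ inequalities.

Let $c\ge0$ and $y\in P_\Sigma$. An affine function has the same supremum on $\Sigma$ and on its closure, and all rewards are nonnegative. So the inactive coordinates contribute at most $\mathrm{OPT}(c)$ to $c\cdot y$. The active coordinates contribute at most $2\sqrt k\,\mathrm{OPT}(c)$. Hence $c\cdot y\le\rho\,\mathrm{OPT}(c)$.

The convex hull of the polytopes $P_\Sigma$ therefore contains $\mathbf r(X)$ and has gap $\rho$. By Balas's theorem [2], if polytopes have extended formulations with $m_1,m_2,\dots$ inequalities, then the convex hull of their union has one with $\sum_t(m_t+1)$ inequalities. The total size is $O(d+k)$ times the number of simplices. This gives both bounds after adjusting $C$. ∎

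### A.6 Proof of Corollaries 1 and 2

The two-sided bound in Corollary 1 follows from Theorems 1 and 4, since $\rho^2\le n$, $d\le\Lambda$ and $\Lambda\ge3$. The bound $O(n)$ is Proposition 1. For $d=\lceil\ln^2n\rceil$ and $\rho=\sqrt n/\ln^{14}n$, we have $\Lambda^9=O(\ln^{27}n)$ and $n/\rho^2=\ln^{28}n$. The base of the power in Theorem 1 is then at least $e$ for large $n$, so the size is at least $n^{-8}e^d\ge n^{\ln n-8}$.

Part 1 of Corollary 2 is Theorems 3 and 4 with $\rho=1$. For the upper bounds in parts 2 and 3, each polytope is the convex hull of $O_d(n^d)$ points. In part 2 there is one point for each vertex of the subdivision of $B$ by the $n$ hyperplanes. In part 3 there is one for each sign vector.

For the lower bounds, put $t=a\cdot x-k$. Both of the functions
$$
\max\{0,2t+1\}-2\max\{0,2t\}+\max\{0,2t-1\},\qquad\mathbf 1[t\ge-\tfrac14]-\mathbf 1[t\ge\tfrac14]
$$
satisfy (4). Build the instance of Section A.3 with $\lfloor n/3\rfloor$ in place of $n$, and realize each spike by three neurons or by two threshold functions. An extended formulation of the convex hull, together with linear equations defining the spike values, is a relaxation of the same size with gap $1$. The proof of Theorem 3 uses only (4), so it applies. ∎

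### A.7 Proof of Proposition 2

Keep the same impressions, and let $\beta=(x,\beta_0)$ range over $[1,\ell]^{d+1}$. This cube contains $G\times\{1\}$, where the rewards are unchanged. At a general point, the price of the spike $(a,k)$ is
$$
\beta_0\big(2(a\cdot x/\beta_0-k)+1\big).
$$
The reward is at most $1$, and it is positive only if the price lies in $(0,1]$. Since $\beta_0\ge1$, this forces $|a\cdot x/\beta_0-k|<\frac12$, and $x/\beta_0$ lies in $[0,\ell]^d$. So at most one spike in each group is positive, and the same index sets witness sparsity. Lemma 1 therefore holds on the cube. It is the only step of the lower bounds that involves points outside the grid. ∎
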